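# Natural Policy Gradient Preserves Spatial Decay Uniformly over All Iterations: Sharp Bounds for Networked Dynamical Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Natural Policy Gradient (NPG) for linear-quadratic control over a network. Xu and Qu proved that one NPG step preserves sub-exponential spatial decay of the gain, and conjectured that the decay constant stays bounded along the whole iteration. We prove this, uniformly in the network size, for NPG and for its κ-hop truncation above a size-independent radius. For the weight $e^{Ds^\delta}$ and initial decay constant $a$, the worst case over all iterations is $\exp\Theta((\log a)^{1/(1-\delta)})$. This is smaller than the known bound for a single step, for which we also find the exact leading constant. Among log-concave weights of superpolynomial growth, a uniform bound exists exactly when the weight grows more slowly than every exponential.**

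## I. Introduction

In a large networked system, each actuator can typically use only nearby measurements. Optimal design under such constraints is intractable in general [1], but it can be approximated when the centralized solution is already almost local. Spatial decay of the optimal gain is known for spatially invariant systems [2], spatially decaying systems [3], [5], and systems on finite graphs [4]. The recent work [6] proves decay of the optimal closed-loop response in both space and time.

These results describe the optimum. A learning method such as NPG [7], [8] passes through many other controllers, and these must also be local if the method is to be truncated. Xu and Qu [9] proved that one NPG step turns a sub-exponential decay constant $a$ into at most
$$a^3\exp O\big((\log a)^{p}\big),\qquad p=\frac1{1-\log_2(1+\theta)},\quad \theta=\frac12+\frac1{2(3-2^\delta)}.$$
This bound diverges when iterated. They conjectured that the true decay constants remain bounded, and left the convergence of truncated NPG open. Related work leaves the same gap. In [10], decay of value functions is proved for a fixed policy, at a rate that depends on the network size. The convergence theorem of [11] takes decay along the iterations as a hypothesis. We therefore ask: *how much locality can NPG lose over its entire run?*

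**Contribution.** We bound the decay constants of all iterates, independently of the iteration count, the step size and the network size (Theorem 8). The bound covers truncated NPG, and the iterates converge linearly in the decay norm itself. We then show that the resulting exponent $1/(1-\delta)$ is optimal, find the exact one-step asymptotics, and characterize the weights that are preserved (Theorem 9). We also prove the one-step result for vanilla policy gradient conjectured in [9].

Preservation of decay under a single operation is well studied. See [12]–[15] for inversion, including quantitative bounds, and [3], [16] for Lyapunov and Riccati equations. Our difficulty is that the number of operations is unbounded. We borrow three tools: the exponential conjugation of Combes and Thomas [17], auxiliary weights of the kind used by Gröchenig and Leinert [12], and Bernstein's inequality for banded matrices, as in [18].

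**Notation.** We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the semidefinite order. A matrix $X$ has blocks $x(i,j)$ indexed by pairs of nodes.

## II. Preliminaries

### A. Problem Formulation

Let $\mathcal G$ be a connected graph on $N$ nodes, with shortest-path distance $d_{ij}$.

**Assumption 1.** *There are $C_P\ge2$ and $d\ge1$ such that, for every node $i$ and integer $\tau\ge1$,*
$$|\{j:d_{ij}<\tau\}|\le C_P\tau^d. \tag{1}$$

Each node has a state vector, of dimension at most $n_x^*$, and an input vector. As in [9], the blocks of $A,B$ vanish for $d_{ij}>1$, and $Q,R$ are block diagonal. The cost of the feedback $u_n=-Kx_n$ is
$$\mathcal C(K)=\mathbb E\sum_{n\ge0}\big(x_n^\top Qx_n+u_n^\top Ru_n\big),\qquad x_{n+1}=Ax_n+Bu_n, \tag{2}$$
where $\Sigma_0=\mathbb E[x_0x_0^\top]\succ0$. We write $A_K=A-BK$ and denote the optimal gain by $K^*$.

**Definition 2.** *A gain $K$ is $(L,\gamma)$-stable, with $\gamma\in(0,1)$, if $\|K\|\le L$ and $\|A_K^n\|\le L\gamma^n$ for $n\ge0$.*

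**Assumption 3.** *For some $L\ge2$, we have $\|A\|,\|B\|\le L$ and $L^{-1}I\preceq Q,R\preceq LI$.*

**Definition 4.** *The truncation $\mathcal T_\kappa$ sets the blocks with $d_{ij}\ge\kappa$ to zero, and $\mathcal T_\infty$ is the identity. A gain is $\kappa$-hop if $\mathcal T_\kappa K=K$.*

### B. Policy Optimization

For stabilizing $K$, let $\mathcal L_K(Y)=\sum_{n\ge0}(A_K^\top)^nYA_K^n$ and
$$P_K=\mathcal L_K(Q+K^\top RK),\quad H_K=R+B^\top P_KB,\quad E_K=RK-B^\top P_KA_K. \tag{3}$$
The natural gradient is $2E_K$. The ordinary gradient is $2E_K\Sigma_K$, where $\Sigma_K=\sum_nA_K^n\Sigma_0(A_K^\top)^n$ [7]. At the optimum, $E_{K^*}=0$ and $P_{K^*}\preceq P_K$. We study
$$K_{t+1}=K_t-\eta\,\mathcal T_\kappa E_{K_t},\qquad 0<\eta\le1/\|H_{K_0}\|. \tag{4}$$
This is NPG for $\kappa=\infty$ and truncated NPG otherwise. Note that $\eta\le L$.

For $K'=K+\Delta$, expansion gives
$$Q+K'^\top RK'+A_{K'}^\top P_KA_{K'}-P_K=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top H_K\Delta=:\Xi_K(\Delta). \tag{5}$$
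If $K'$ is also stabilizing, then
$$P_{K'}-P_K=\mathcal L_{K'}(\Xi_K(\Delta)),\qquad E_{K'}-E_K=H_K\Delta-B^\top(P_{K'}-P_K)A_{K'}. \tag{6}$$
Hence the derivative of $K\mapsto E_K$ is
$$J_K\Delta=H_K\Delta-B^\top\mathcal L_K(\Delta^\top E_K+E_K^\top\Delta)A_K. \tag{7}$$

### C. Spatially Decaying Matrices

**Definition 5.** *Let $\phi$ be concave and nondecreasing on $[0,\infty)$ with $\phi(0)=0$, and let $w(i,j)=e^{\phi(d_{ij})}$. The decay constant of $X$ is*
$$\alpha_w(X)=\max_i\sum_j\|x(i,j)\|w(i,j)+\max_j\sum_i\|x(i,j)\|w(i,j). \tag{8}$$

For $\nu>0$, put $\phi^*(\nu)=\sup_{s\ge0}(\phi(s)-\nu s)$. The weights of [9] have $\phi(s)=Ds^\delta$ with $D>0$ and $0<\delta<1$. For them,
$$\phi^*(b/r)=(1-\delta)(\delta/b)^{\delta/(1-\delta)}\,\phi(r)^{1/(1-\delta)}. \tag{9}$$

We also use the *flattened weight* $w_\nu(i,j)=e^{\psi(d_{ij})}$, where
$$\psi(n)=\sum_{k=1}^n\min\{\nu,\ \phi(k)-\phi(k-1)\}.$$
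Clearly $w_\nu\le w$ and $w_\nu(i,j)\le e^{\nu d_{ij}}$. The next two lemmas are proved in the Appendix.

**Lemma 6.** *Let $v=w_\nu$.*

*(a) The norm $\alpha_v$ is submultiplicative, invariant under transposition, and at least $\|\cdot\|$.*

*(b) $\alpha_w(X)\le e^{\phi^*(\nu)}\alpha_v(X)$.*

*(c) $\alpha_v(X-\mathcal T_rX)\le e^{\nu r-\phi(r)}\alpha_w(X)$ for every integer $r\ge1$.*

**Lemma 7.** *In any submultiplicative norm, suppose $|M^n|\le b\rho^n$ for all $n\ge0$ and $|X_k|\le x$ for all $k$. Then $|(M+X_1)\cdots(M+X_n)|\le b(\rho+bx)^n$.*

## III. Main Results

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L,\gamma,C_P,d$ and, when $\kappa<\infty$, on $n_x^*$. In particular, they do not depend on $N,t,\eta,r,\kappa$ or $\phi$.

**Theorem 8.** *Under Assumptions 1 and 3, there are $c,C$ with the following property. Let $K_0$ be $(L,\gamma)$-stable and $\kappa$-hop, and let the integer $r\ge2$ satisfy*
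$$e^{\phi(r)}\ge Cr^{11d}\alpha_w(K_0),\qquad Cr\log r\le\kappa\le\infty. \tag{10}$$
*Put $\nu=c/r$. Then every iterate of (4) is $(C,1-c)$-stable. For all $t\ge0$ and $X\in\{K_t,P_{K_t},E_{K_t}\}$,*
$$\alpha_{w_\nu}(X)\le Cr^d,\qquad\text{and hence}\qquad \alpha_w(X)\le Cr^de^{\phi^*(c/r)}. \tag{11}$$
*Moreover, the iterates have a limit $K_\infty$, and*
$$\alpha_w(K_t-K_\infty)\le r^Ce^{\phi^*(c/r)}e^{-c\eta t},\qquad \|K_\infty-K^*\|\le Ce^{-c\kappa}, \tag{12}$$
$$\mathcal C(K_t)/\mathcal C(K^*)-1\le r^Ce^{-c\eta t}+Ce^{-c\kappa}. \tag{13}$$

The number $r$ is the distance beyond which $K_0$ is negligible. Two cases illustrate the theorem.

*Sub-exponential weights.* Let $\phi(s)=Ds^\delta$ and $\alpha_w(K_0)\le a$ with $a\ge16$. Allowing constants to depend on $D,\delta$, we can take $r=\lceil C(\log a)^{1/\delta}\rceil$. By (9),
$$\sup_{t\ge0}\alpha_w(K_t)\le\exp\big(C(\log a)^{1/(1-\delta)}\big) \tag{14}$$
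for NPG, and for truncated NPG with any $\kappa\ge C(\log a)^{1/\delta}\log\log a$. This is the boundedness conjectured in [9]. The error floor in (13) is exponential in $\kappa$ and free of $N$, whereas the one-step error in [9, Theorem 9] contains $Ne^{-2D\kappa^\delta}$.

*Finite-range initialization.* If $K_0$ is $r$-hop, the first condition in (10) holds for $\phi(s)=Ds$ with $D$ large. Then (11) gives $\|k_t(i,j)\|\le Cr^de^{-cd_{ij}/r}$ for all $t$.

To state sharpness, fix $L,\gamma,C_P,d$ and take $\kappa=\infty$. Let $\Omega_1(a)$ and $\Omega_\infty(a)$ be the suprema of $\alpha_w(K_1)$ and of $\sup_t\alpha_w(K_t)$, respectively. Both range over all systems satisfying Assumptions 1 and 3, all $(L,\gamma)$-stable $K_0$ with $\alpha_w(K_0)\le a$, and all step sizes in (4).

**Theorem 9.** *(a) For $\phi(s)=Ds^\delta$, as $a\to\infty$,*
$$\frac{\log\Omega_1(a)}{(\log a)^{1/(1-\delta)}}\to(1-\delta)\Big(\frac{\delta}{\log(1/\gamma)}\Big)^{\delta/(1-\delta)},\qquad \log\Omega_\infty(a)=\Theta\big((\log a)^{1/(1-\delta)}\big).$$
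*If $\alpha_w(\Sigma_0)\le a$, the same asymptotic one-step upper bound holds for $\alpha_w(\nabla\mathcal C(K_0))$.*

*(b) Suppose $\phi(s)/\log s\to\infty$. Then $\Omega_\infty(a)<\infty$ for all $a$ if and only if $\phi(s)/s\to0$.*

Thus infinitely many steps have the same worst-case exponent as one step. This exponent is smaller than the exponent $p$ of [9] for every $\delta$, because $1+\theta>2^\delta$. At $\delta=3/4$, the value simulated there, it is $4$ against $p\approx11.1$. The condition in (b) is the Gelfand–Raikov–Shilov condition, familiar from matrix inversion [12].

## IV. Proof

### A. Proof of Theorem 8

We compare $K_t$ with a reference trajectory $\bar K_t$, obtained by running untruncated NPG from $\bar K_0=\mathcal T_rK_0$. Write $C_0$ for the constant in (10), which will be chosen last.

Lemma 6 with $\nu\to0$ gives $\|K_0-\bar K_0\|\le1/C_0$. For large $C_0$, Lemma 7 and (6) therefore show that $\bar K_0$ is $(2L,\frac{1+\gamma}2)$-stable and that $\eta\|H_{\bar K_0}\|\le3/2$. The lemmas below use only these two facts and that $\bar K_0$ is $r$-hop, so their constants do not depend on $C_0$.

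Let $P_t,H_t,E_t,J_t$ and $M_t=A_{\bar K_t}$ refer to $\bar K_t$. A subscript $*$ refers to $K^*$. Put $\lambda=1/(2L)$ and $\mathcal T=\mathcal T_\kappa$.

For a real function $f$ on the nodes, let $e^f$ multiply the coordinates of node $i$ by $e^{f(i)}$. Define
$$X^f=e^fXe^{-f},\qquad \|X\|_\mu=\sup_f\|X^f\|,\qquad [X]_\mu=\sup_f\|X^f-X\|,$$
with suprema over all $f$ satisfying $|f(i)-f(j)|\le\mu d_{ij}$. Both quantities are invariant under transposition, and $\|\cdot\|_\mu$ is submultiplicative. The choice $f(i)=\mu d_{ij}$ gives
$$\|x(i,j)\|\le\|X\|_\mu e^{-\mu d_{ij}}. \tag{15}$$

**Lemma 10.** *(a) Each $\bar K_t$ is $(C,1-c)$-stable and satisfies $\|I-\eta H_t\|\le1-\lambda\eta$. The same holds at $K^*$. Moreover, $\|\bar K_t-K^*\|+\|E_t\|\le Ce^{-c\eta t}$.*

*(b) There is $c_1\in(0,1]$ such that, for $\mu\le c_1/r$,*
$$[X]_\mu\le C\mu r\quad\text{for }X\in\{\bar K_t,P_t,H_t,E_t,M_t\},\qquad \|M_t^n\|_\mu\le C(1-c)^n.$$
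*The same holds at $K^*$ with $r$ replaced by $1$.*

The next lemma controls the linearized iteration $\Phi_t=\mathcal T(I-\eta J_t)$ over arbitrarily many steps. Put $V=r^d$.

**Lemma 11.** *There is $c_2\in(0,c_1]$ such that, with $\mu=c_2/r$ and $v=w_{\mu/2}$,*
$$\alpha_v(\Phi_{t-1}\cdots\Phi_sY)\le CV^2e^{-\lambda\eta(t-s)/2}\alpha_v(Y)\qquad(t\ge s).$$
*The same bound holds for $\Phi_*^{t-s}$.*

Fix this $\mu$ and $v$. Grouping nodes into shells of width $r$ and using (1), then (15), gives
$$\sum_je^{-\mu d_{ij}/4}\le CV,\qquad \alpha_v(X)\le CV\|X\|_\mu. \tag{16}$$

**Lemma 12.** *Let $K$ be $\bar K_t$ or $K^*$, and let $K'=K+\Delta$ with $h=\alpha_v(\Delta)\le cV^{-3}$. Then $K'$ is $(C,1-c)$-stable, and $K',P_{K'},E_{K'}$ have $\alpha_v$-norm at most $CV$. Also,*
$$\alpha_v(J_KY)\le CV^4\alpha_v(Y),\qquad \alpha_v((J_{K'}-J_K)Y)\le CV^7h\,\alpha_v(Y).$$

These lemmas are proved in Section IV-B. Integrating the last inequality along a segment gives
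$$\alpha_v(E_{K'}-E_K-J_K\Delta)\le CV^7h^2. \tag{17}$$
We will repeatedly use $\eta\sum_{n\ge0}e^{-c\eta n}\le\eta+1/c\le C$.

*Step 1: the iterates stay close to the reference.* Put $Z_t=K_t-\mathcal T\bar K_t$ and $U_t=\bar K_t-\mathcal T\bar K_t$, so that $K_t-\bar K_t=Z_t-U_t$. Let $z_t=\alpha_v(Z_t)$ and $u=\sup_t\alpha_v(U_t)$. By Lemma 6(c), Lemma 10(b), (10), (15) and (16),
$$z_0\le2C_0^{-1}V^{-11},\qquad u\le CVe^{-\mu\kappa/4}\le CVr^{-c_2C_0/4}. \tag{18}$$
Since $Z_t$ is $\kappa$-hop, subtracting the two recursions gives
$$Z_{t+1}=\Phi_tZ_t+\eta\mathcal T(J_tU_t-F_t),\qquad F_t=E_{K_t}-E_t-J_t(Z_t-U_t). \tag{19}$$

Let $\varepsilon=c_3V^{-9}$, with $c_3$ small enough that Lemma 12 applies for $h\le3\varepsilon$. Suppose $u\le\varepsilon$ and $z_s\le\varepsilon$ for all $s<t$. Then these $K_s$ are stabilizing, so $K_t$ is defined. Unrolling (19) and applying Lemmas 11 and 12 and (17), we get
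$$z_t\le C_1\big(V^2z_0+V^6u+V^9\varepsilon^2\big),$$
where $C_1\ge1$ is independent of $c_3$ and $C_0$.

Choose $c_3\le1/(3C_1)$, and also small enough for Steps 2 and 3. By (18) and $r\ge2$, we can then choose $C_0$ so that $C_1V^2z_0$ and $C_1V^6u$ are at most $\varepsilon/3$. Induction gives $z_t\le\varepsilon$, and hence $\alpha_v(K_t-\bar K_t)\le2\varepsilon$, for all $t$. Lemmas 12 and 6(b) now give stability and (11).

*Step 2: convergence.* By Lemma 10, the $(i,j)$ block of $\bar K_t-K^*$ is bounded by both $Ce^{-\mu d_{ij}}$ and $Ce^{-c\eta t}$. It is therefore bounded by $Ce^{-3\mu d_{ij}/4}e^{-c\eta t/4}$, and (16) yields $\alpha_v(\bar K_t-K^*)\le CVe^{-c\eta t/4}$. For $t\ge t_1=\lceil C\eta^{-1}\log r\rceil$, the iterates thus lie in the convex set $\{K:\alpha_v(K-K^*)\le3\varepsilon\}$.

Let $W_t=K_{t+1}-K_t$. For $t\ge t_1$,
$$W_{t+1}=\Phi_*W_t-\eta\,\mathcal T\int_0^1(J_{K_t+sW_t}-J_*)W_t\,ds.$$
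By Lemma 12, this perturbs $\Phi_*$ by at most $C\eta V^7\varepsilon$ in the operator norm induced by $\alpha_v$. Since $\alpha_v(W_{t_1})\le C\eta V$, Lemmas 7 and 11 give
$$\alpha_v(W_t)\le C\eta V^3\big(e^{-\lambda\eta/2}+Cc_3\eta\big)^{t-t_1}\le C\eta V^3e^{-\lambda\eta(t-t_1)/8}$$
for small $c_3$. Summing shows that $K_\infty$ exists. Together with (11) for $t<t_1$, it gives
$$\alpha_v(K_t-K_\infty)\le r^Ce^{-c\eta t}\qquad(t\ge0). \tag{20}$$
Lemma 6(b) proves the first bound in (12).

*Step 3: the limit.* Put $Z=K_\infty-\mathcal TK^*$ and $U=K^*-\mathcal TK^*$. These have disjoint supports and $Z-U=K_\infty-K^*$, so both have $\alpha_v$-norm at most $3\varepsilon$. Since $\mathcal TE_{K_\infty}=0$,
$$Z=\Phi_*Z+\eta\mathcal T(J_*U-F),\qquad F=E_{K_\infty}-J_*(Z-U).$$
Lemmas 11 and 12 and (17) give
$$\alpha_v(Z)\le CV^6\alpha_v(U)+Cc_3\big(\alpha_v(Z)+\alpha_v(U)\big).$$
For small $c_3$ it follows that $\alpha_v(Z)\le CV^6\alpha_v(U)$.

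The last statement of Lemma 10 gives $\|k^*(i,j)\|\le Ce^{-c_2d_{ij}}$, so $\alpha_v(U)\le Ce^{-c\kappa}$. As $V\le\kappa^d$, the second bound in (12) follows after decreasing $c$. For $\kappa=\infty$, we have $U=Z=0$.

Finally, (6) at $K=K^*$ gives $\|P_{K_t}-P_*\|\le C\|K_t-K^*\|^2$. Since $\mathcal C(K)=\operatorname{Tr}(P_K\Sigma_0)$ and $P_*\succeq L^{-1}I$, (13) follows from (20) and the bound on $\|K_\infty-K^*\|$. □

### B. Proofs of Lemmas 10–12

*Proof of Lemma 10(a).* We begin with the standard monotonicity argument (cf. [8]). If $\bar K_t$ is stabilizing and $\eta\|H_t\|\le3/2$, then $\Xi_{\bar K_t}(-\eta E_t)\preceq-\frac\eta2E_t^\top E_t$. By (5), $M_{t+1}^\top P_tM_{t+1}\preceq P_t-Q$, so $\bar K_{t+1}$ is stabilizing. By (6),
$$P_t-P_{t+1}\succeq\tfrac\eta2E_t^\top E_t. \tag{21}$$
Thus $H_{t+1}\preceq H_t$, and the argument continues for all $t$.

Consequently $Q+\bar K_t^\top R\bar K_t\preceq P_t\preceq CI$ and $M_t^\top P_tM_t\preceq P_t-Q\preceq(1-c)P_t$. This gives uniform stability. The eigenvalues of $\eta H_t$ lie in $[\eta/L,3/2]$, and $\eta\le L$, so $\|I-\eta H_t\|\le1-\lambda\eta$. The same reasoning applies to $K^*$, since $P_*\preceq P_0$.

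Let $G_t=P_t-P_*$. Completing the square shows that $\Xi_{\bar K_t}(\Delta)\succeq-LE_t^\top E_t$. Hence (6) with $K'=K^*$, followed by (21), gives
$$G_t\preceq L\,\mathcal L_*(E_t^\top E_t)\preceq\frac{2L}\eta\mathcal L_*(G_t-G_{t+1}).$$
Summing over $s\le t<s+m$ yields $mG_{s+m}\preceq(2L/\eta)\mathcal L_*(G_s)$. So $\|G_t\|$ halves every $\lceil C/\eta\rceil$ steps. Finally, (6) at $K=K^*$ gives $\|\bar K_t-K^*\|^2\le L\|G_t\|$ and $\|E_t\|\le C(\|\bar K_t-K^*\|+\|G_t\|)$. □

In particular, $\eta\sum_t\|E_t\|\le C$. For each fixed $C'$, there is therefore a $C$ with
$$\prod_{m=s}^{t-1}\big(1-\lambda\eta/2+C'\eta\|E_m\|\big)\le Ce^{-\lambda\eta(t-s)/2}. \tag{22}$$

*Proof of Lemma 10(b).* If the blocks of $X$ vanish for $d_{ij}>r$, then
$$[X]_\mu\le(e^{\mu r}-1)\|X\|. \tag{23}$$
Indeed, for unit vectors $y,z$, the function $g(s)=y^*e^{\mathrm isf}Xe^{-\mathrm isf}z$ is a trigonometric sum with frequencies in $[-\mu r,\mu r]$. It is bounded by $\|X\|$ on $\mathbb R$. Bernstein's inequality [19, Ch. 11] states that such sums satisfy $\sup_{\mathbb R}|g'|\le\mu r\sup_{\mathbb R}|g|$. Thus $|g^{(n)}(0)|\le(\mu r)^n\|X\|$, and evaluating the Taylor series at $s=-\mathrm i$ proves (23). For $\mu r\le1$, we obtain $[\bar K_0]_\mu\le C\mu r$ and $[A]_\mu,[B]_\mu\le C\mu$.

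Let $K$ be $\bar K_t$ or $K^*$, drop the subscripts, and put $\vartheta=[K]_\mu$. Assume $\vartheta+\mu\le c'$ for a small constant $c'$. For an admissible $f$, define
$$\Delta=K^f-K,\qquad \tilde\Delta=(K^\top)^f-K^\top,\qquad \Pi=P^f-P.$$
With errors measured in the spectral norm,
$$M^f=M-B\Delta+O(\mu),\qquad (M^\top)^f=M^\top-\tilde\Delta B^\top+O(\mu).$$
Conjugation is multiplicative and fixes $Q$ and $R$. Conjugating $P=Q+K^\top RK+M^\top PM$ and subtracting therefore gives
$$\Pi-M^\top\Pi M=\tilde\Delta E+E^\top\Delta+O\big(\vartheta^2+\mu+(\vartheta+\mu)\|\Pi\|\big).$$
Apply $\mathcal L_K$ and absorb the last term, using that $c'$ is small. This yields
$$\|\Pi\|\le C(\|E\|\vartheta+\vartheta^2+\mu). \tag{24}$$
The term linear in $\vartheta$ carries the factor $\|E\|$, which is summable along the trajectory. This is what prevents the loss of locality from accumulating.

Conjugating $E=RK-B^\top PM$ similarly gives
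$$E^f-E=H\Delta+O(\|\Pi\|+\mu). \tag{25}$$
Since $\|I-\eta H\|\le1-\lambda\eta$, for small $c'$ we conclude that
$$[K-\eta E]_\mu\le\big(1-\lambda\eta/2+C\eta\|E\|\big)\vartheta+C\eta\mu. \tag{26}$$

If the smallness assumption holds at all times before $t$, then (22) and (26) give $[\bar K_t]_\mu\le C([\bar K_0]_\mu+\mu)\le C\mu r$. For $\mu r\le c_1$ small enough, the assumption then holds at time $t$ too. By induction, the bound holds for all $t$. The bounds for $P_t,H_t,E_t,M_t$ follow from (24), (25) and the definitions. Lemma 7, applied to $M_t^f$, bounds $\|M_t^n\|_\mu$.

At $K^*$, (26) says that $[K^*]_\mu\le C\mu$ whenever $[K^*]_\mu+\mu\le c'$. The function $\mu\mapsto[K^*]_\mu$ is continuous and vanishes at $0$. Hence $[K^*]_\mu\le C\mu$ for all $\mu<c'/(C+1)$. The remaining bounds follow as before. □

*Proof of Lemma 11.* Truncation can enlarge the spectral norm, and $J_t$ contains a transposition. We use a norm adapted to both operations. Let $\|\cdot\|_\circ$ be the Frobenius norm if $\kappa<\infty$ and the spectral norm otherwise. Fix nodes $k,l$, put $f(i)=\mu d_{ik}$ and $g(i)=\mu d_{il}$, and define
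$$|Y|=\inf_{Y=Y_1+Y_2}\big(\|e^fY_1e^g\|_\circ+\|e^gY_2e^f\|_\circ\big).$$
Directly from the definition,
$$|Y^\top|=|Y|,\qquad |\mathcal TY|\le|Y|,\qquad |XYX'|\le\|X\|_\mu|Y|\,\|X'\|_\mu.$$
Lemma 10 gives $|\mathcal L_{\bar K_t}(Y)|\le C|Y|$. By (7),
$$|\Phi_tY|\le\big(\|I-\eta H_t\|_\mu+C\eta\|E_t\|_\mu\big)|Y|\le\big(1-\lambda\eta+C\eta\mu r+C\eta\|E_t\|\big)|Y|.$$
Choose $c_2$ so that $C\mu r\le\lambda/2$. By (22), the matrix $Y'=\Phi_{t-1}\cdots\Phi_sY$ satisfies $|Y'|\le C\rho|Y|$, where $\rho=e^{-\lambda\eta(t-s)/2}$.

Let $\Gamma$ be the $N\times N$ matrix with entries $\Gamma_{ij}=e^{-\mu d_{ij}}$. If $Y$ is supported on the block $(k,l)$, then $|Y|\le\|y(k,l)\|_\circ\le C\|y(k,l)\|$. This is the only use of $n_x^*$. It follows that
$$\|y'(i,j)\|\le C\rho\,(\Gamma_{ik}\Gamma_{lj}+\Gamma_{il}\Gamma_{kj})\|y(k,l)\|.$$
For general $Y$, let $\hat Y$ be its matrix of block norms. Summing over $(k,l)$ gives $\hat Y'\le C\rho\,\Gamma(\hat Y+\hat Y^\top)\Gamma$ entrywise. Since $\alpha_v(\Gamma)\le CV$ by (16), submultiplicativity proves the claim. The proof for $\Phi_*$ is the same, with $E_*=0$. □

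*Proof of Lemma 12.* Stability follows from Lemma 7, since $\|\Delta\|\le h$. For the rest of the proof, all norms are $\alpha_v$ or the operator norm it induces.

By Lemma 10 and (16), the matrices $K,P_K,H_K,E_K,A_K$ have norm at most $CV$, and $A_K^n$ has norm at most $CV(1-c)^n$. Thus $\mathcal L_K$ has norm at most $CV^2$. By (1), $B$ has norm at most $C$. The bound on $J_K$ now follows from (7).

The maps $Y\mapsto A_{K'}^\top YA_{K'}$ and $Y\mapsto A_K^\top YA_K$ differ by at most $CVh$. For $h\le cV^{-3}$, a Neumann series bounds $\mathcal L_{K'}$ by $CV^2$ and $\mathcal L_{K'}-\mathcal L_K$ by $CV^5h$. By (6), $P$ and $H$ change by at most $CV^3h$, and $E$ changes by at most $CV^4h$. So their norms remain at most $CV$. Changing the factors in (7) one at a time bounds $J_{K'}-J_K$ by
$$C\big(V^3h+V^5h\cdot V\cdot V+V^2\cdot V^4h\cdot V+V^2\cdot V\cdot h\big)\le CV^7h.\qquad\square$$

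### C. Proof of Theorem 9

Put $\beta=\log(1/\gamma)$. Section V shows that, for every $\phi$ and every integer $r\ge1$,
$$\Omega_\infty(4e^{\phi(r)})\ge\Omega_1(4e^{\phi(r)})\ge c\,e^{\phi^*(\beta/r)}. \tag{27}$$

*(a)* Take the largest $r$ with $4e^{\phi(r)}\le a$. Then $\phi(r)\sim\log a$, and (9) and (27) give both lower bounds. The upper bound on $\Omega_\infty$ is (14).

For the one-step upper bound, fix $\epsilon\in(0,1)$. Let $r$ be the least integer with $\phi(r)\ge(1+\epsilon)\log a$, and now put $\nu=(1-\epsilon)\beta/r$ and $v=w_\nu$. Let $M=A_{K_0}$ and $\bar M=A-B\mathcal T_rK_0$. Lemma 6(c) gives $\alpha_v(M-\bar M)\le Ca^{-\epsilon}$. By Lemma 7,
$$\|\bar M^n\|\le L(\gamma+Ca^{-\epsilon})^n.$$
The blocks of $\bar M^n$ vanish beyond distance $nr$. So, for large $a$,
$$\alpha_v(\bar M^n)\le2C_P(nr+1)^de^{\nu rn}\|\bar M^n\|\le C_\epsilon r^d\gamma^{\epsilon n/3}.$$
Since $r^da^{-\epsilon}\to0$, Lemma 7 in the norm $\alpha_v$ gives $\alpha_v(M^n)\le C_\epsilon r^d\gamma^{\epsilon n/4}$ for large $a$.

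Summing the defining series shows that $P_{K_0}$, $E_{K_0}$ and $K_1$ have $\alpha_v$-norm at most $a^C$. So do $\Sigma_{K_0}$ and $\nabla\mathcal C(K_0)$ when $\alpha_w(\Sigma_0)\le a$. By Lemma 6(b), each of these matrices $X$ satisfies
$$\log\alpha_w(X)\le C\log a+\phi^*\big((1-\epsilon)\beta/r\big).$$
Apply (9), let $a\to\infty$, and then let $\epsilon\to0$.

*(b)* Since $\phi(s)/\log s\to\infty$, for each $a$ there is an $r\ge2$ with $e^{\phi(r)}\ge Cr^{11d}a$. If $\phi(s)/s\to0$, then $\phi^*(c/r)<\infty$, and (11) bounds $\Omega_\infty(a)$. Otherwise, concavity gives $\phi(s)\ge bs$ for some $b>0$. The right side of (27) is then infinite for $r>\beta/b$. □

## V. An Extremal Example

The following family can be solved in closed form and proves (27).

**Example 13.** *Let $\mathcal G$ be the cycle on $N>2r$ nodes, with cyclic shift matrix $S$. Each node has two states and two inputs. Listing all first components before all second components, take*
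$$A=0,\quad B=R=I,\quad Q=\begin{bmatrix}I&\frac12I\\ \frac12I&I\end{bmatrix},\quad K_0=\gamma\begin{bmatrix}S^{-r}&0\\0&S^r\end{bmatrix}.$$

**Setup.** Assumptions 1 and 3 hold, $K_0$ is $(L,\gamma)$-stable, and $\alpha_w(K_0)\le4e^{\phi(r)}$. Since $K_0^\top K_0=\gamma^2I$,
$$P_{K_0}=\sum_{n\ge0}(K_0^\top)^n(Q+\gamma^2I)K_0^n,\qquad \|H_{K_0}\|\le\frac5{2(1-\gamma^2)}.$$
The step size $\eta=\frac25(1-\gamma^2)$ is therefore admissible.

**Results.** The upper right block of $P_{K_0}$ is $\frac12\sum_{n\ge0}\gamma^{2n}S^{2nr}$. As $E_{K_0}=(I+P_{K_0})K_0$, the upper right block of $K_1$ is
$$-\frac\eta2\sum_{m\ge1,\ m\text{ odd}}\gamma^mS^{mr}.$$
All terms have the same sign. Hence $\alpha_w(K_1)\ge\eta\gamma^me^{\phi(mr)}$ whenever $m$ is odd and $N\ge2mr$. Given $s\ge0$, choose an odd $m$ with $s\le mr\le s+2r$. For large $N$,
$$\alpha_w(K_1)\ge\eta\gamma^2e^{\phi(s)-\beta s/r}.$$
Taking the supremum over $s$ proves (27). The example also shows that the exponential rate of order $1/r$ for finite-range initializations cannot be improved.

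## VI. Conclusion

NPG keeps the decay constant of the gain bounded over its entire run, independently of the network size. So does truncated NPG above a size-independent radius. For sub-exponential weights, the optimal exponent is $1/(1-\delta)$, both for one step and for all steps.

We have not optimized the dependence of the many-step constants on $L$ and $\gamma$, which passes through (22), and the leading constant of $\log\Omega_\infty$ remains undetermined. Our analysis uses exact gradients and treats only one step of vanilla policy gradient.

## References

[1] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, 2000.

[2] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[3] N. Motee and Q. Sun, "Sparsity and spatial localization measures for spatially distributed systems," *SIAM J. Control Optim.*, vol. 55, 2017.

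[4] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023.

[5] R. Zhang, W. Li, and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376, 2022.

[6] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[7] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[8] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

[9] E. Xu and G. Qu, "Natural policy gradient preserves spatial decay properties for control of networked dynamical systems," in *Proc. 62nd IEEE CDC*, 2023.

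[10] J. Olsson, R. Zhang, E. Tegling, and N. Li, "Scalable reinforcement learning for linear-quadratic control of networks," arXiv:2401.16183, 2024.

[11] Y. Yan and Y. Shen, "Distributed policy gradient for linear quadratic networked control with limited communication range," arXiv:2403.03055, 2024.

[12] K. Gröchenig and M. Leinert, "Symmetry and inverse-closedness of matrix algebras and functional calculus for infinite matrices," *Trans. Amer. Math. Soc.*, vol. 358, 2006.

[13] Q. Sun, "Wiener's lemma for infinite matrices," *Trans. Amer. Math. Soc.*, vol. 359, 2007.

[14] K. Gröchenig and A. Klotz, "Norm-controlled inversion in smooth Banach algebras, II," arXiv:1211.2974, 2012.

[15] E. Samei and V. Shepelska, "Norm-controlled inversion in weighted convolution algebras," arXiv:1809.04097, 2018.

[16] R. F. Curtain and A. J. Sasane, "On Riccati equations in Banach algebras," arXiv:1008.3462, 2010.

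[17] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.

[18] K. Gröchenig and A. Klotz, "Noncommutative approximation: Inverse-closed subalgebras and off-diagonal decay of matrices," *Constr. Approx.*, vol. 32, 2010.

[19] R. P. Boas, *Entire Functions*. Academic Press, 1954.

## Appendix

### A. Proofs of the Auxiliary Lemmas

*Proof of Lemma 6.* The increments of $\psi$ are nonnegative and nonincreasing. Thus $\psi$ is nondecreasing and subadditive, and $v(i,j)\le v(i,k)v(k,j)$. Each of the two terms in (8) is therefore submultiplicative, and so is their sum. Transposition exchanges the two terms. Schur's test and $v\ge1$ give $\|X\|\le\alpha_v(X)$. This proves (a).

Because the increments of $\phi$ are nonincreasing,
$$\phi(n)-\psi(n)=\sum_{k=1}^n\big(\phi(k)-\phi(k-1)-\nu\big)_+=\max_{m\in\{0,\dots,n\}}\big(\phi(m)-\nu m\big).$$
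This is at most $\phi^*(\nu)$, which proves (b). For $n\ge r$ it is at least $\phi(r)-\nu r$, which proves (c). □

*Proof of Lemma 7.* Expand the product. A term with $k$ perturbation factors contains $k+1$ powers of $M$, whose exponents sum to $n-k$. Its norm is at most $b^{k+1}\rho^{n-k}x^k$. There are $\binom nk$ such terms, and the binomial theorem gives the claim. □
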